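\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A Kesten--Stigum theorem for zero-sum games]{A Kesten--Stigum theorem for zero-sum games on irreducible continuous-time branching populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two players with history-dependent strategies control every individual of a continuous-time multitype branching population. The set of types is finite, or it is countable and the migration rates, which may be unbounded, satisfy a non-explosion condition and a stability condition with a bounded Lyapunov function. We assume compact action sets, continuous rates, irreducibility, bounded reproduction rates and uniformly integrable family sizes. We also assume that the principal eigenvalue $\rho$ of the risk-sensitive Hamilton--Jacobi--Isaacs (HJI) equation is positive.

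We prove that the game has an almost sure value. This is a deterministic function $N(t)$ such that one player can keep the population above a random positive multiple of $N(t)$ whenever it survives, while the other can keep it below a random finite multiple. The function $N(t)$ is of order $e^{\rho t}$ if and only if $\int^\infty(\rho-\rho_x)\,dx/x<\infty$, where $\rho_x$ is the eigenvalue obtained by deleting families larger than $x$. With finitely many types and no actions this is the $L\log L$ condition of Kesten and Stigum. Games have other thresholds. For every $d$ we give a game with one type and $d$ actions per player whose threshold is $L(\log L)^{1/d}$, although stationary strategies need $L\log L$.
\end{abstract}

\maketitle

\section{INTRODUCTION}

The risk-sensitive average cost of a controlled Markov chain is the exponential growth rate of an expectation; see \cite{BB} for a survey and \cite{BP} for countable state spaces. Zero-sum games with this criterion were solved in discrete time in \cite{BG}, \cite{BR}, and in continuous time with bounded rates in \cite{GKP}. Ghosh, Golui, Pal and Pradhan \cite{GGPP} allowed unbounded rates. Under a Lyapunov condition they identified the value with the principal eigenvalue $\rho$ of an HJI equation, and the stationary saddle points with its mini-max selectors.

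If the cost rate is read as a net birth rate, the same equation governs the \emph{expected} size of a branching population which one player wants to enlarge and the other wants to contain. An exponentially large expectation can be carried by very rare events. It is therefore natural to ask what the players can guarantee about the population itself.

Without control the answer is classical. Kesten and Stigum \cite{KS} proved that a supercritical population grows like its mean exactly when the family size $L$ satisfies $E[L\log^+L]<\infty$. Athreya \cite{At} treated continuous time, and Asmussen and Hering \cite{AH} treated general type spaces under a uniform ergodicity condition. When $L\log L$ fails there is still a deterministic normalization, by work of Seneta \cite{Se}, Heyde \cite{He} and Hoppe \cite{Ho}. Offspring laws that depend in a prescribed way on time or on population size are studied in \cite{DB}, \cite{Kl}, \cite{Ku}. The work on optimization known to us concerns other criteria: expected rewards and expected growth \cite{Pl}, \cite{RW}, costs of product form \cite{Ni}, \cite{Cl}, and extinction probabilities in games \cite{EY}.

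We prove the Kesten--Stigum and Seneta--Heyde theorems for games with the following features:
(a) both players act on every individual and may use the history of the whole population;
(b) the action sets are compact, the rates are continuous and the mean rates are irreducible;
(c) the type space is finite, or countable with non-explosive migration that satisfies a stability condition with a bounded Lyapunov function;
(d) the reproduction rates are bounded and the family sizes are uniformly integrable, with no higher moment assumed.

Suppose that $\rho>0$. Theorem \ref{thm:value} shows that both players can enforce the same deterministic order of growth $N(t)$, almost surely on survival. Theorem \ref{thm:KS} shows that $N(t)$ is of order $e^{\rho t}$ if and only if
\begin{equation}\label{eq:KS}
\int^\infty(\rho-\rho_x)\,\frac{dx}{x}<\infty,
\end{equation}
and gives the asymptotic loss otherwise. Here $\rho_x$ is the principal eigenvalue of the HJI equation with families larger than $x$ deleted. We know of no earlier necessary and sufficient condition of this kind for games.

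Condition \eqref{eq:KS} differs from $L\log L$ in both directions. It can fail although the $L\log L$ moments are bounded over all actions. On the other hand, simultaneous moves can lower the threshold to $L(\log L)^{1/d}$, for any integer $d\ge1$. In our example every stationary strategy of the maximizer is optimal for the expected growth rate. Yet between the two thresholds, only non-stationary strategies guarantee a population of order $e^{\rho t}$.

The proof combines Heyde's multiplicative martingale \cite{He}, in the controlled form familiar from \cite{Ni}, \cite{Cl}, with a restart rule. The usual way to obtain the $L\log L$ condition is to average the loss from large families against a left eigenvector. This is not available for an Isaacs operator, which is neither linear nor convex. We compare the eigenfunctions of the truncated games instead. Our hypotheses are stronger than those of \cite{GGPP} in that the Lyapunov function and the cost are bounded, and we make no claim when they are unbounded. We do not need the condition in \cite{GGPP} that one state jumps directly to all others.

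Section 2 sets up the game and studies the truncated HJI equations. Section 3 contains the main theorems, and Section 4 the examples.

\section{The game model}

The game is specified by
\[
\{S,\ (A(i),B(i),\,i\in S),\ q(\cdot|i,a,b),\ r(\cdot|i,a,b)\},
\]
with the following meaning.
\begin{itemize}
\item $S$ is a finite or countable set of types, and $i_0\in S$ is a reference type. A \emph{family} is a vector $k=(k_j)_{j\in S}$ of nonnegative integers with $|k|:=\sum_jk_j<\infty$. The empty family is allowed.
\item $A(i)$ and $B(i)$ are nonempty compact metric spaces of actions for players 1 and 2. Put $K:=\{(i,a,b):i\in S,\,a\in A(i),\,b\in B(i)\}$.
\item $q(j|i,a,b)\ge0$, $j\ne i$, is the rate at which an individual migrates from type $i$ to type $j$. We put $q(i|i,a,b):=-\sum_{j\neq i}q(j|i,a,b)$ and require $q^*(i):=\sup_{a,b}|q(i|i,a,b)|<\infty$ for each $i$.
\item $r(k|i,a,b)\ge0$ is the rate at which an individual of type $i$ is replaced by the family $k$.
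\end{itemize}
The rates are extended to mixed actions $\mu\in P(A(i))$, $\nu\in P(B(i))$ by integration against $\mu\otimes\nu$. We use the following notation.
\begin{itemize}
\item For $f:S\to\mathbb R$, let $\|f\|:=\sup|f|$, $\osc f:=\sup f-\inf f$, $\langle k,f\rangle:=\sum_jk_jf(j)$ and $Q^{ab}f(i):=\sum_jq(j|i,a,b)f(j)$.
\item A function is \emph{norm-like} if its sublevel sets are finite.
\item $\val$ is the value in mixed actions of a continuous payoff on $A(i)\times B(i)$, with player 1 maximizing.
\item A function $v_t(i)$ on $[0,T]\times S$ is \emph{regular} if it is bounded and is $C^1$ in $t$ for each $i$.
\item $C$ is a positive constant that depends only on the model and may change from line to line.
\end{itemize}

The following three assumptions hold throughout Sections 2 and 3.

\begin{assumption}\label{as:1}
(i) For all $i,j,k$, the functions $q(j|i,a,b)$, $r(k|i,a,b)$ and $\sum_{k'}(1+|k'|)r(k'|i,a,b)$ are finite and continuous in $(a,b)$.

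(ii) We have
\[
R:=\sup_K\sum_k(1+|k|)r(k|i,a,b)<\infty,\qquad
\delta(x):=\sup_K\sum_{|k|>x}|k|\,r(k|i,a,b)\xrightarrow[x\to\infty]{}0 .
\]
\end{assumption}

\begin{assumption}\label{as:2}
There are norm-like functions $\tilde V\ge1$ and $\ell\ge0$, a bounded function $V\geq1$, a constant $b_0\ge0$ and a finite set $D_0$ such that, for $(i,a,b)\in K$:

(i) $Q^{ab}\tilde V(i)\le b_0\tilde V(i)$;

(ii) $Q^{ab}V(i)\le-\ell(i)V(i)$ if $i\notin D_0$.
\end{assumption}

For $x\in[1,\infty]$ define the truncated mean rates
\[
m_x(j|i,a,b):=q(j|i,a,b)+\sum_kr(k|i,a,b)\big(k_jI_{\{|k|\le x\}}-I_{\{j=i\}}\big).
\]

\begin{assumption}\label{as:3}
For every choice of $(a_i,b_i)\in A(i)\times B(i)$, $i\in S$, the matrix $(m_\infty(j|i,a_i,b_i))_{i,j\in S}$ is irreducible.
\end{assumption}

If $S$ is finite, Assumption \ref{as:2} is automatic, and Assumption \ref{as:1}(ii) follows from (i) by Dini's theorem.

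Individuals carry their genealogical labels. The history is the marked point process that records the time of each event, the individual concerned, and its new type or the family that replaces it. We use its natural filtration.

\begin{definition}
A strategy $\pi^1$ of player 1 assigns to each individual a predictable process of mixed actions, with values in $P(A(i))$ while the individual has type $i$. It is \emph{stationary} if the mixed action depends only on that type. Strategies $\pi^2$ of player 2 are defined in the same way.
\end{definition}

Fix a nonempty initial family. A pair of strategies determines the intensities of all events, and hence the law of the process \cite{Ja}. Let $Z_t$ be the family alive at time $t$.

There is no explosion. By Assumption \ref{as:2}(i), the quantity $e^{-b_0t}\tilde V$, evaluated at the type of one individual, is a supermartingale during its life. So the individual migrates finitely often in bounded time. Stopping at the $n$th reproduction and using Gronwall's inequality bounds the expected population at time $t$ by $|Z_0|e^{Rt}$, for every $n$. Hence the expected number of reproductions up to time $t$ is finite.

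Let $\mathcal S:=\{Z_t\ne0\text{ for all }t\}$ be the survival event.

\begin{definition}
A function $N:[0,\infty)\to(0,\infty)$ is an \emph{almost sure value} of the game, and $(\pi^{*1},\pi^{*2})$ is an \emph{almost sure saddle point}, if the following hold.

(i) Under $(\pi^{*1},\pi^2)$, for every $\pi^2$, the event $\mathcal S$ has positive probability and $\liminf_{t\to\infty}|Z_t|/N(t)>0$ a.s.\ on $\mathcal S$.

(ii) Under $(\pi^1,\pi^{*2})$, for every $\pi^1$, we have $\limsup_{t\to\infty}|Z_t|/N(t)<\infty$ a.s.
\end{definition}

Two almost sure values are of the same order as $t\to\infty$. To see this, play the strategy of player 1 for one of them against the strategy of player 2 for the other.

We need operators on bounded functions of the form $F(u)(i):=\val F^{ab}(u)(i)$, where
\[
F^{ab}(u)(i):=Q^{ab}u(i)+\sum_kr(k|i,a,b)\big(\phi_k(u)-u(i)\big).
\]
The choice $\phi_k(u)=\langle k,u\rangle I_{\{|k|\le x\}}$ gives
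\[
H_xu(i):=\val\sum_jm_x(j|i,a,b)u(j),\qquad H:=H_\infty .
\]
This is the HJI operator of \cite{GGPP} for the cost rate $c_x(i,a,b):=\sum_jm_x(j|i,a,b)$ and the jump rates $m_x(j|i,a,b)$, $j\neq i$. The choice
\[
\phi_k(u)=1-\prod_j(1-\bar u(j))^{k_j},\qquad \bar u:=\min\{u^+,1\},
\]
gives operators that we call $G^{ab}$ and $G$. In both cases $\phi_k(0)=0$ and
\begin{equation}\label{eq:lip}
\phi_k(u)-\phi_k(v)\le\langle k,(u-v)^+\rangle .
\end{equation}
By Dini's theorem the series in $F^{ab}$ converge uniformly in $(a,b)$. So $F^{ab}(u)(i)$ is continuous in $(a,b)$. It is also continuous under bounded pointwise convergence of $u$, uniformly in $(a,b)$.

For $0\le u\le1$, the second choice of $\phi_k(u)$ lies between $(\langle k,u\rangle-\langle k,u\rangle^2)^+$ and $\min\{\langle k,u\rangle,1\}$. Hence, for $x<\infty$,
\begin{equation}\label{eq:sandwich}
H_xu-Rx\|u\|^2\le G(u)\le H_xu+R/x\qquad(0\le u\le1).
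\end{equation}
For every bounded $u\ge0$ and $x\le y$ we also have
\begin{equation}\label{eq:mono}
G(u)\le Hu,\qquad Hu-\delta(x)\|u\|\le H_xu\le H_yu\le Hu .
\end{equation}

\begin{lemma}\label{lem:max}
Let $z$ be regular and $\eta\ge0$. Suppose that
\[
z_t'(i)\le\max_{a,b}Q^{ab}z_t(i)+R\|z_t^+\|+\eta\quad\text{whenever }z_t(i)>0 .
\]
Then $\|z_t^+\|\le e^{Rt}(\|z_0^+\|+\eta t)$.
\end{lemma}

\begin{proof}
Suppose that $\|z_t^+\|\le p(t)$ for a continuous $p$. For $\varepsilon>0$ put
\[
\hat p(t):=\|z_0^+\|+\int_0^t(Rp(s)+\eta)\,ds,\qquad y_t:=z_t-\hat p(t)-\varepsilon e^{(b_0+1)t}\tilde V .
\]
Then $y$ is negative at time $0$, and it is negative at all times outside a finite set of types. Suppose that it first vanishes at $(t,i)$. There $z_t(i)>0$, $y_t'(i)\ge0$, and $Q^{ab}y_t(i)\le0$ for all $(a,b)$. The hypothesis and Assumption \ref{as:2}(i) give $y_t'(i)\le-\varepsilon e^{(b_0+1)t}\tilde V(i)<0$, a contradiction.

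Letting $\varepsilon\to0$ gives $\|z_t^+\|\le\hat p(t)$. Start from a constant $p$ and iterate. The bounds converge to the solution of $p'=Rp+\eta$, $p(0)=\|z_0^+\|$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $F$ be $G$ or $H_x$.

(i) Let $v,w$ be regular and $\eta\geq0$. If $v'-F(v)\le w'-F(w)+\eta$ wherever $v>w$, then $v_t-w_t\le e^{Rt}(\|(v_0-w_0)^+\|+\eta t)$.

(ii) For bounded $f$, the equation $v'=F(v)$, $v_0=f$, has a unique solution that is regular on bounded intervals. It satisfies $\|v_t\|\le e^{Rt}\|f\|$. The map $f\mapsto v_t$ is order-preserving and continuous for bounded pointwise convergence.
\end{lemma}

\begin{proof}
(i) Put $z=v-w$. Where $z>0$, \eqref{eq:lip} gives $F(v)-F(w)\le\max_{a,b}Q^{ab}z+R\|z^+\|$. Now apply Lemma \ref{lem:max}.

(ii) Uniqueness, monotonicity and the bound follow from (i). For existence, take finite sets increasing to $S$ and solve the equation on each of them, with $v=0$ outside. These are Lipschitz ordinary differential equations. By (i) their solutions are bounded by $e^{Rt}\|f\|$, so they are locally equi-Lipschitz in $t$ for each $i$. A diagonal subsequence converges, and the limit solves the equation by the continuity of $F$. The same compactness argument, together with uniqueness, gives continuity in $f$.
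\end{proof}

Write $S^x_t$, $S_t$ and $U_t$ for the semigroups generated by $H_x$, $H$ and $G$. The first two are positively homogeneous. For $f\ge0$ and $x\le y$, comparison gives $0\le S_t^xf\le S_t^yf$ and $0\le U_tf\le S_tf$.

For $0\le u\le1$ and every finite $x$, \eqref{eq:sandwich} and \eqref{eq:mono} give $Hu-G(u)\le(\delta(x)+Rx\|u\|)\|u\|$. By Lemma \ref{lem:flow}(i) it follows that, for each $T$,
\begin{equation}\label{eq:lin}
\sup_{t\le T}\|U_tf-S_tf\|=o(\|f\|)\qquad\text{as }\|f\|\to0,\ f\ge0 .
\end{equation}

\begin{lemma}\label{lem:pos}
(i) For $i,j\in S$ and $t>0$ there are $\gamma>0$ and $x_1<\infty$ such that, for all $x\in[x_1,\infty]$ and all bounded $f\ge g$,
\[
(S^x_tf-S^x_tg)(i)\ge\gamma\,(f-g)(j).
\]
(ii) For $j=i_0$ and $t=1$, the constants can be chosen independently of $i$.
\end{lemma}

\begin{proof}
The function $w_t:=S_t^xf-S_t^xg$ is nonnegative and satisfies
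\begin{equation}\label{eq:w}
w_t'(i)\ge\min_{a,b}\sum_lm_x(l|i,a,b)w_t(l).
\end{equation}
In particular,
\begin{equation}\label{eq:hold}
t\mapsto e^{(q^*(i)+R)t}w_t(i)\ \text{ is nondecreasing.}
\end{equation}

(i) Fix $j$, and let $E$ be the set of $i$ for which the assertion holds for every $t>0$. By \eqref{eq:hold}, $j\in E$.

Let $i\notin E$, and suppose that $\sum_{l\in E}m_\infty(l|i,a,b)>0$ for all $(a,b)$. Then the open sets $\{m_x(l|i,\cdot,\cdot)>0\}$, with $l\in E$ and $x<\infty$, cover $A(i)\times B(i)$. So there is a finite $E'\subset E$ such that $\sum_{l\in E'}m_x(l|i,a,b)$ is bounded away from zero, uniformly in $(a,b)$ and in large $x$. By the definition of $E$ and \eqref{eq:hold}, there is $\gamma'>0$ with $w_s\ge\gamma'w_0(j)$ on $E'$ for $s\in[t/2,t]$ and large $x$. Integrating \eqref{eq:w} over $[t/2,t]$ gives $i\in E$, a contradiction.

Thus every $i\notin E$ has a pair $(a_i,b_i)$ with $m_\infty(l|i,a_i,b_i)=0$ for all $l\in E$. Assumption \ref{as:3} forces $E=S$.

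(ii) Choose $\lambda>0$ with $e^{-\lambda/2}\|V\|\le1/2$, and a finite set $D$ outside which $Q^{ab}V\le-\lambda V$. By (i) and \eqref{eq:hold}, there is $\gamma'>0$ such that $w_t\ge\gamma'w_0(i_0)$ on $D$ for $t\in[1/2,1]$ and large $x$. For $s\in[0,1/2]$ put
\[
h_s:=\gamma'w_0(i_0)\,e^{-Rs}(1-e^{-\lambda s}V).
\]
Then $h_0\le0$, and $h_s\le w_{1/2+s}$ on $D$. Outside $D$ we have $h'\le Q^{ab}h-Rh$ for all $(a,b)$, while \eqref{eq:w} gives $w'\ge\min_{a,b}Q^{ab}w-Rw$. Lemma \ref{lem:max}, applied to $h_s-w_{1/2+s}$, yields $w_1\ge\frac12\gamma'e^{-R/2}w_0(i_0)$ on $S$.
\end{proof}

\begin{proposition}\label{prop:eig}
There are $x_0<\infty$, $C$ and $\kappa\in(0,1)$ such that, for every $x\in[x_0,\infty]$, the HJI equation
\begin{equation}\label{eq:HJI}
H_x\psi_x=\rho_x\psi_x
\end{equation}
has a solution with $\psi_x(i_0)=1$ and $C^{-1}\le\psi_x\le C$. With $(\rho,\psi):=(\rho_\infty,\psi_\infty)$, the following hold.

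(i) $\osc(e^{-\rho_x}S_1^xf/\psi_x)\le\kappa\osc(f/\psi_x)$ for bounded $f\ge0$.

(ii) $\rho_x\uparrow\rho$ as $x\to\infty$, and $\psi_x\le e^{C(\rho_y-\rho_x)}\psi_y$ for $x_0\le x\le y\le\infty$.

(iii) $S_T^x\psi\le\exp\{\rho T-(\rho-\rho_x)(T-s)+C\kappa^s\}\,\psi$ for $0\le s\le T$.
\end{proposition}

\begin{proof}
Let $\gamma$ be the constant of Lemma \ref{lem:pos}(ii), and choose $\lambda>0$ with $e^{(R-\lambda)/2}\|V\|\le\gamma/2$. Since $H_xV\le\max_{a,b}Q^{ab}V+R\|V\|$, there is a finite set $D\ni i_0$ outside which $H_xV\le-\lambda V$ for all $x$.

For bounded $f\ge0$ put $M:=\max\{S_t^xf(j):t\le1/2,\ j\in D\}$. By \eqref{eq:hold} and Lemma \ref{lem:pos}(i), there is $x_0$ such that $M\le CS_1^xf(i_0)$ for $x\ge x_0$. We take $x_0$ large enough for Lemma \ref{lem:pos}(ii) as well. On $[0,1/2]$ the function $h_t:=(\|f\|e^{-\lambda t}+M)V$ dominates $S_t^xf$ on $D$ and at time $0$. It satisfies $h'\ge H_xh$ outside $D$. Lemma \ref{lem:flow} gives $S^x_{1/2}f\le h_{1/2}$, and therefore
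\[
\|S_1^xf\|\le\tfrac\gamma2\|f\|+C_1S_1^xf(i_0),\qquad S_1^xf\ge\gamma f(i_0),
\]
where $C_1\ge1$ does not depend on $x$.

It follows that $f\mapsto S_1^xf/S_1^xf(i_0)$ maps $\{f:0\le f\le2C_1,\ f(i_0)=1\}$ into itself. This convex set is compact, and the map is continuous, for pointwise convergence. The Schauder--Tychonoff theorem gives a point $\psi_x$ of the set and a number $\rho_x$ with $S_1^x\psi_x=e^{\rho_x}\psi_x$. Here $\gamma\le e^{\rho_x}\le e^R$ and $\psi_x\ge\gamma e^{-R}$.

Let $f\ge0$, and let $\alpha$ and $\beta$ be the infimum and supremum of $f/\psi_x$. Lemma \ref{lem:pos}(ii) gives
\[
\alpha e^{\rho_x}\psi_x+\gamma(f(i_0)-\alpha)\le S_1^xf\le\beta e^{\rho_x}\psi_x-\gamma(\beta-f(i_0)).
\]
As in Doeblin's argument for Markov chains, this proves (i), with $\kappa=1-\gamma/(2C_1e^R)$.

The function $S_t^x\psi_x$ is fixed by $e^{-\rho_x}S_1^x$, so by (i) it is a multiple of $\psi_x$. The factor is continuous and multiplicative in $t$, hence equals $e^{\rho_xt}$. This proves \eqref{eq:HJI}.

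Comparison shows that $\rho_x=\lim_{t\to\infty}t^{-1}\log S_t^x1(i_0)$, so $\rho_x$ is nondecreasing in $x$. By \eqref{eq:mono}, $H_x\psi\ge(\rho-C\delta(x))\psi$, and comparison gives $\rho_x\ge\rho-C\delta(x)$. Now let $x\le y$ and $\theta:=\inf\psi_y/\psi_x\in(0,1]$. By Lemma \ref{lem:pos}(ii),
\[
e^{\rho_y}\psi_y\ge S_1^x\psi_y\ge\theta e^{\rho_x}\psi_x+\gamma(1-\theta).
\]
Dividing by $\psi_x$ and taking the infimum gives $\theta(e^{\rho_y}-e^{\rho_x})\ge\gamma(1-\theta)/(2C_1)$. Hence $1/\theta\le1+C(\rho_y-\rho_x)$, which proves (ii).

Finally, let $\alpha_s$ and $\beta_s$ be the infimum and supremum of $e^{-\rho_xs}S_s^x\psi/\psi_x$. By comparison $\alpha_s$ is nondecreasing and $\beta_s$ is nonincreasing. By (i), $\beta_s/\alpha_s\le1+C\kappa^s$. Therefore
\[
S_T^x\psi\le\beta_se^{\rho_xT}\psi_x\le\frac{\beta_s}{\alpha_s}\,e^{\rho_x(T-s)}S_s^x\psi\le(1+C\kappa^s)\,e^{\rho_x(T-s)+\rho s}\psi ,
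\]
which gives (iii).
\end{proof}

Since $\psi_x$ is bounded above and away from zero, Dynkin's formula identifies $\rho_x$ with the value of the risk-sensitive average game with cost $c_x$ described above. We shall use only equation \eqref{eq:HJI} and the estimates in Proposition \ref{prop:eig}.

\section{Existence of almost sure optimal strategies}

The almost sure value comes from a solution of the backward equation for $G$ that tends to zero.

\begin{lemma}\label{lem:u}
Suppose that $\rho>0$. There is a solution $u:[0,\infty)\times S\to[0,1/2]$ of $-u_t'=G(u_t)$, with $\inf u_0>0$, for which $N(t):=1/\sup(u_t/\psi)$ has the following properties.

(i) $e^{-\rho t}N(t)$ is nonincreasing.

(ii) $N(t+s)/N(t)\to e^{\rho s}$ as $t\to\infty$, locally uniformly in $s\in\mathbb R$. In particular, $t^{-1}\log N(t)\to\rho$.

(iii) $\|N(t)u_t-\psi\|\to0$.
\end{lemma}

\begin{proof}
Write $\alpha(f):=\inf f/\psi$, $\beta(f):=\sup f/\psi$ and $\vartheta(f):=\beta(f)/\alpha(f)-1$. By \eqref{eq:lin} there is a function $\omega$, with $\omega(\varepsilon)\downarrow0$ as $\varepsilon\downarrow0$, such that
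\[
S_1f-\omega(\varepsilon)\beta(f)e^\rho\psi\le U_1f\le S_1f\qquad\text{if }f\ge0,\ \beta(f)\le\varepsilon .
\]
Suppose also that $\alpha(f)>0$, $\vartheta(f)\le1$ and $\omega:=\omega(\varepsilon)<1/2$. Then Proposition \ref{prop:eig}(i) gives
\begin{equation}\label{eq:rec}
\begin{gathered}
\alpha(U_1f)\ge(1-2\omega)e^\rho\alpha(f),\qquad \beta(U_1f)\le e^\rho\beta(f),\\
\vartheta(U_1f)\le\frac{\kappa\vartheta(f)+2\omega}{1-2\omega}.
\end{gathered}
\end{equation}
Fix $\varepsilon_1>0$ so small that $\kappa+4\omega(\varepsilon_1)\le1$, $1-2\omega(\varepsilon_1)\ge e^{-\rho/2}$ and $e^\rho\varepsilon_1\|\psi\|\le1/2$.

Let $0<\varepsilon<\varepsilon_1$ and follow the sequence $U_m(\varepsilon\psi)$, $m=0,1,\dots$. As long as $\beta\le\varepsilon_1$, each step preserves $\vartheta\le1$ and multiplies $\alpha$ by at least $e^{\rho/2}$. So there is a first $n=n(\varepsilon)$ with $\beta(U_{n+1}(\varepsilon\psi))>\varepsilon_1$. Moreover $n(\varepsilon)\to\infty$ as $\varepsilon\to0$.

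Put $u^\varepsilon_t:=U_{n-t}(\varepsilon\psi)$ for $t\in[0,n]$. Then $u^\varepsilon\le1/2$, and for integers $0\le m\le n$,
\[
\alpha(u_0^\varepsilon)\ge\tfrac12e^{-\rho}\varepsilon_1,\qquad \beta(u^\varepsilon_m)\le2\alpha(u^\varepsilon_m),\qquad\beta(u_m^\varepsilon)\le\varepsilon_1\min\{1,2e^{-\rho m/2}\}.
\]
As in Lemma \ref{lem:flow}, a subsequence converges pointwise to a solution $u$ of $-u'=G(u)$. The displayed inequalities pass to the limit. We have $u_t=U_su_{t+s}$, so no $u_t$ vanishes identically. Also $u_t\le e^{\rho s}\psi/N(t+s)$, which is (i).

Since $\beta(u_m)\to0$, \eqref{eq:rec} gives $\limsup_m\vartheta(u_m)\le\kappa\limsup_m\vartheta(u_m)$. Hence $\vartheta(u_m)\to0$. By \eqref{eq:lin}, for each $T$,
\[
u_{m-s}=U_su_m=\beta(u_m)\big(e^{\rho s}\psi+o(1)\big)\qquad(m\to\infty),
\]
uniformly on $S$ and in $s\in[0,T]$. This gives (ii) and (iii).
\end{proof}

\begin{thm}\label{thm:value}
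Suppose that Assumptions \ref{as:1}--\ref{as:3} hold and $\rho>0$. Then the function $N$ of Lemma \ref{lem:u} is an almost sure value of the game. More precisely, there are strategies $\pi^{*1},\pi^{*2}$ such that the limit
\[
W:=\lim_{t\to\infty}\frac{\langle Z_t,\psi\rangle}{N(t)}\in[0,\infty]
\]
exists a.s.\ whenever at least one of them is used, and the following hold.

(i) Under $(\pi^{*1},\pi^2)$, for every $\pi^2$, the event $\mathcal S$ has positive probability and $W>0$ a.s.\ on $\mathcal S$.

(ii) Under $(\pi^1,\pi^{*2})$, for every $\pi^1$, we have $W<\infty$ a.s.
\end{thm}

\begin{proof}
The payoff $G^{ab}(u_t)(i)$ is continuous in $(t,a,b)$. So there are optimal mixed actions $\mu_t(i)$ and $\nu_t(i)$ for it that are Borel in $t$.

Let $\sigma$ be a stopping time, and let $s\ge-\sigma$ be a shift known at time $\sigma$. For $t\ge\sigma$ put
\[
Y_t:=\prod_j\big(1-u_{t+s}(j)\big)^{Z_t(j)}\in(0,1].
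\]
If the individual $v$ has type $i_v$ and receives the mixed actions $\mu_v,\nu_v$, the drift of $Y$ is
\[
\sum_{v\text{ alive}}\frac{Y_t}{1-u_{t+s}(i_v)}\Big[G(u_{t+s})(i_v)-G^{\mu_v\nu_v}(u_{t+s})(i_v)\Big].
\]
Here the first term in the bracket comes from $-u'=G(u)$, and the second from the jumps. As long as player 1 uses $\mu_{t+s}(i_v)$ for every $v$, the process $Y$ is therefore a bounded supermartingale, whatever player 2 does. As long as player 2 uses $\nu_{t+s}(i_v)$ for every $v$, it is a bounded submartingale. By Lemma \ref{lem:u},
\begin{equation}\label{eq:Y}
-\log Y_t=\big(e^{-\rho s}+o(1)\big)\frac{\langle Z_t,\psi\rangle}{N(t)}\qquad(t\to\infty).
\end{equation}

Each player proceeds in phases, the first of which starts at time $0$. We shall see that there are a.s.\ finitely many phases. The strategies may therefore be defined arbitrarily after an accumulation of phases.

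\emph{Player 1.} Let $p:=\inf u_0>0$. In a phase that starts at $\sigma$, player 1 takes $s=-\sigma$ and uses $\mu_{t+s}$. The phase ends when $Y$ first exceeds $1-p/2$. If the population is then nonempty, a new phase starts.

Each phase starts with $Y_\sigma\le1-p$. By optional stopping, its conditional probability of ending is at most $(1-p)/(1-p/2)<1$. So a.s.\ only finitely many phases start. Extinction makes $Y=1$ and ends the current phase. Hence, up to a null set, $\mathcal S$ is the event that some phase never ends, and it has positive probability. In a phase that never ends, $Y$ converges to a limit at most $1-p/2$, by the convergence theorem for the stopped supermartingale. By \eqref{eq:Y}, $W$ exists and is positive. Off $\mathcal S$ we have $W=0$.

\emph{Player 2.} In a phase that starts at $\sigma$, let $n\ge0$ be the least integer with $\prod_j(1-u_n(j))^{Z_\sigma(j)}\ge3/4$. It exists because $\|u_n\|\to0$. Player 2 takes $s=n-\sigma$ and uses $\nu_{t+s}$. A new phase starts when $Y$ first falls below $1/2$.

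During a phase, $1-Y$ is a nonnegative supermartingale with initial value at most $1/4$. So the phase ends with conditional probability at most $1/2$. There is thus a.s.\ a last phase, and in it $Y$ converges to a limit at least $1/2$. By \eqref{eq:Y}, $W$ exists and is finite.

Since $C^{-1}\le\psi\le C$, assertions (i) and (ii) show that $N$ is an almost sure value.
\end{proof}

The next theorem compares $N(t)$ with the growth of the expected population.

\begin{thm}\label{thm:KS}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold and $\rho>0$.

(i) If \eqref{eq:KS} holds, then $e^{-\rho t}N(t)$ has a positive finite limit. Thus $\pi^{*1}$ guarantees $\lim_te^{-\rho t}\langle Z_t,\psi\rangle>0$ a.s.\ on $\mathcal S$, against every strategy of player 2.

(ii) If \eqref{eq:KS} fails, then
\[
\rho t-\log N(t)\sim\frac1\rho\int_{x_0}^{e^{\rho t}}(\rho-\rho_x)\,\frac{dx}x\longrightarrow\infty .
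\]
Thus $\pi^{*2}$ guarantees $e^{-\rho t}|Z_t|\to0$ a.s., against every strategy of player 1.
\end{thm}

\begin{proof}
Put
\[
\Lambda(t):=\rho t-\log N(t),\qquad\Delta(s):=\rho-\rho_{\max\{e^s,x_0\}},\qquad\Theta(t):=\int_0^t\Delta(s)\,ds .
\]
The function $\Lambda$ is nondecreasing. The function $\Delta$ is nonnegative and nonincreasing, so $\Theta$ is nondecreasing and concave. Fix $\eta\in(0,1)$, and let $t_n:=n^2$ and $T_n:=t_{n+1}-t_n=2n+1$. We show that, for a constant $C_\eta$ and all $n$,
\begin{equation}\label{eq:claim}
\frac{1-\eta}{1+\eta}\,\frac{\Theta(\rho t_n)}\rho-C_\eta\le\Lambda(t_n)\le\frac1{1-\eta}\,\frac{\Theta(\rho t_n)}\rho+C_\eta .
\end{equation}
Concavity gives $\Theta(\rho t_{n+1})\le(t_{n+1}/t_n)\Theta(\rho t_n)$, and $t_{n+1}/t_n\to1$. So \eqref{eq:claim} and Theorem \ref{thm:value} imply both assertions.

Below, $n$ is large and $e_n$ denotes a summable sequence that may change from line to line. By Lemma \ref{lem:u}, both $\|u_t\|$ and $1/N(t)$ equal $\exp(-\rho n^2+o(n^2))$, uniformly for $t\in[t_n,t_{n+1}]$. The function $v_s:=u_{t_{n+1}-s}$ solves $v'=G(v)$ on $[0,T_n]$.

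\emph{The lower bound in \eqref{eq:claim}.} Let $x:=\exp((1+\eta)\rho t_n)$. We have $v_0\le\psi/N(t_{n+1})$, and $v'\le H_xv+R/x$ by \eqref{eq:sandwich}. Lemma \ref{lem:flow}(i) gives
\[
u_{t_n}\le\frac{S^x_{T_n}\psi}{N(t_{n+1})}+\frac{RT_ne^{RT_n}}x .
\]
The last term is at most $\exp(-\eta\rho n^2+o(n^2))/N(t_n)$. Apply Proposition \ref{prop:eig}(iii) with $s=\eta T_n$, divide by $\psi$, and take the supremum. We obtain
\[
\frac{1-e_n}{N(t_n)}\le\frac{\exp\{\rho T_n-(1-\eta)T_n\Delta((1+\eta)\rho t_n)+C\kappa^{\eta T_n}\}}{N(t_{n+1})}.
\]
As $\Delta$ is nonincreasing, this implies
\[
\Lambda(t_{n+1})-\Lambda(t_n)\ge(1-\eta)\int_{t_n}^{t_{n+1}}\Delta((1+\eta)\rho s)\,ds-e_n .
\]
Summing, and using $\Theta((1+\eta)\rho t)\ge\Theta(\rho t)$, proves the lower bound.

\emph{The upper bound in \eqref{eq:claim}.} Let $y_n:=\exp((1-\eta)\rho t_{n+1})$ and $\alpha_n:=\inf u_{t_n}/\psi_{y_n}$. By Lemma \ref{lem:u}(iii), $\alpha_nN(t_n)$ is bounded above and away from zero. By Proposition \ref{prop:eig}(ii),
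\[
v_0\ge\alpha_{n+1}\psi_{y_{n+1}}\ge\alpha_{n+1}e^{-C(\rho_{y_{n+1}}-\rho_{y_n})}\psi_{y_n}.
\]
By \eqref{eq:sandwich}, $v'\ge H_{y_n}v-Ry_n\sup_s\|v_s\|^2$. Moreover,
\[
T_ne^{RT_n}Ry_n\sup_s\|v_s\|^2\le\exp\big(-(1+\eta)\rho n^2+o(n^2)\big)\le e_n\alpha_n .
\]
Compare $v$ with the solution of $w'=H_{y_n}w$ that starts from the above multiple of $\psi_{y_n}$. Lemma \ref{lem:flow}(i) gives
\[
(1+e_n)\alpha_n\ge\alpha_{n+1}\exp\{\rho_{y_n}T_n-C(\rho_{y_{n+1}}-\rho_{y_n})\}.
\]
Take logarithms and sum. The costs $C(\rho_{y_{n+1}}-\rho_{y_n})$ of changing the eigenfunction telescope and have a bounded sum. Hence
\[
\Lambda(t_m)\le C_\eta+\sum_{n<m}T_n\Delta((1-\eta)\rho t_{n+1})\le C_\eta+\int_0^{t_m}\Delta((1-\eta)\rho s)\,ds .
\]
The last integral is at most $\Theta(\rho t_m)/((1-\eta)\rho)$. This completes the proof.
\end{proof}

A \emph{mini-max selector} is a pair $(\mu^*,\nu^*)$ of stationary strategies such that $\mu^*(i)$ and $\nu^*(i)$ are optimal in the one-shot game defining $H\psi(i)$, for every $i$. These pairs are almost surely optimal on the exponential scale. Proposition \ref{prop:ex} below shows that they need not be optimal on the scale of Theorem \ref{thm:value}.

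\begin{corollary}\label{cor:stat}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold and $\rho>0$, and let $(\mu^*,\nu^*)$ be a mini-max selector. Against every $\pi^1$, the strategy $\nu^*$ gives $\sup_te^{-\rho t}|Z_t|<\infty$ a.s. Against every $\pi^2$, the strategy $\mu^*$ gives survival with positive probability, and $\liminf_tt^{-1}\log|Z_t|\ge\rho$ a.s.\ on $\mathcal S$.
\end{corollary}

\begin{proof}
Under $\nu^*$ the process $e^{-\rho t}\langle Z_t,\psi\rangle$ is a nonnegative local supermartingale, which proves the first assertion.

For the second, consider the game in which $\mu^*(i)$ is the only action of player 1 at type $i$. It satisfies Assumptions \ref{as:1} and \ref{as:2}. It also satisfies Assumption \ref{as:3}, because a continuous nonnegative rate that is positive at a point of the support of $\mu^*(i)$ has a positive average. This game has the same eigenpair $(\rho,\psi)$. Apply Theorem \ref{thm:value}(i) and Lemma \ref{lem:u}(ii) to it.
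\end{proof}

With finitely many types, the criterion involves only one-shot games.

\begin{thm}\label{thm:finite}
Suppose that $S$ is finite, Assumptions \ref{as:1} and \ref{as:3} hold, and $\rho>0$.

(i) Condition \eqref{eq:KS} is equivalent to
\begin{equation}\label{eq:local}
\int_1^\infty\big(\rho\psi(i)-H_x\psi(i)\big)\,\frac{dx}x<\infty\qquad\text{for every }i\in S .
\end{equation}

(ii) Suppose that the mini-max selector $(\mu^*,\nu^*)$ is unique. Let $\varphi$ be the left Perron vector of $M:=(m_\infty(j|i,\mu^*(i),\nu^*(i)))_{i,j}$, normalized by $\sum_i\varphi(i)\psi(i)=1$. Then $Z_t/N(t)\to W\varphi$ a.s.\ under $(\pi^{*1},\pi^{*2})$.
\end{thm}

\begin{proof}
(i) Let $g(x):=\max_i(\rho\psi-H_x\psi)(i)\ge0$. Since $H_x\psi\ge(\rho-Cg(x))\psi$, comparison gives $\rho-\rho_x\le Cg(x)$.

Conversely, let $\theta:=\min\psi/\psi_x$ be attained at $i$, and put $w:=\psi-\theta\psi_x\geq0$. As $S$ is finite, Lemma \ref{lem:pos}(i) gives $\gamma>0$ such that, for large $x$ and all $j$,
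\[
e^\rho\psi(i)\ge S_1^x\psi(i)\ge e^{\rho_x}\psi(i)+\gamma w(j).
\]
So $\|w\|\le C(\rho-\rho_x)$. The operators $H_x$ are uniformly Lipschitz, and $H_x(\psi-w)=\rho_x(\psi-w)$. Hence $g(x)\le C(\rho-\rho_x)$.

(ii) It suffices to work on $\mathcal S$, where both players have a last phase. The payoffs $N(t)G^{ab}(u_t)(i)$ converge to $\sum_jm_\infty(j|i,a,b)\psi(j)$, uniformly in $(a,b)$. By uniqueness of the selector, $\mu_t\to\mu^*$ and $\nu_t\to\nu^*$.

Fix an integer $x$. Let $M^x_t$ be the matrix of the rates $m_x$ under the actions used at time $t$; these actions depend on an individual only through its type. Then $\limsup_t\|M_t^x-M\|\le\delta(x)$ in the row-sum norm. With $Z_t$ as a row vector,
\[
Z_t=Z_0+\int_0^tZ_sM_s^x\,ds+X_t+\Gamma_t .
\]
Here $\Gamma$ is nondecreasing and counts the children in families larger than $x$, and $X$ is a local martingale with bounded jumps. The predictable variation of $X$ is $O(\int_0^t|Z_s|ds)=O(e^{\rho t})$ a.s. The strong law for locally square-integrable martingales gives $X_t=O(e^{2\rho t/3})=o(N(t))$.

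The matrices $e^{sM}$ are nonnegative. Variation of constants, with an integration by parts for $X$, therefore gives for fixed $T$
\[
Z_{t+T}\ge Z_te^{TM}-\big(C_TW\delta(x)+o(1)\big)N(t)
\]
in every coordinate, where $C_T$ does not depend on $x$. The matrix $M$ is irreducible, as in Corollary \ref{cor:stat}, and $M\psi=\rho\psi$. Hence $e^{-\rho T}e^{TM}\to(\psi(i)\varphi(j))_{i,j}$.

Divide by $N(t+T)$ and let $t$, then $x$, then $T$ tend to infinity. This gives $\liminf_tZ_t(j)/N(t)\ge W\varphi(j)$ for all $j$. Since $\sum_j\psi(j)Z_t(j)/N(t)\to W=\sum_j\psi(j)W\varphi(j)$, every coordinate converges.
\end{proof}

If there are no actions, then $\rho\psi(i)-H_x\psi(i)=\sum_{|k|>x}r(k|i)\langle k,\psi\rangle$. Condition \eqref{eq:local} then reads $\sum_kr(k|i)|k|\log^+|k|<\infty$ for all $i$, which is the condition of \cite{KS}, \cite{At}.

\section{Examples}

In this section $L$ is an unbounded random variable with values in the nonnegative integers and $EL=2$. We put $\tau(x):=E[L;\,L>x]$, so that $\int_1^\infty\tau(x)\,dx/x=E[L\log^+L]$.

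\begin{example}\label{ex:d}
There is one type, and both players have the actions $1,\dots,d$. An individual that receives the actions $(a,b)$ behaves as follows.
\begin{itemize}
\item If $a=b$, it is replaced at rate $1$ by a family whose size has the law of $L$.
\item If $a=b+1$, it splits in two at rate $2$.
\item Otherwise it splits in two at rate $1$.
\end{itemize}
Assumptions \ref{as:1}--\ref{as:3} hold.
\end{example}

\begin{proposition}\label{prop:ex}
In Example \ref{ex:d} we have $\rho=1$, and the following hold.

(i) Player 1 can guarantee survival with positive probability, together with $\liminf_te^{-t}|Z_t|>0$ a.s.\ on $\mathcal S$, if and only if
\begin{equation}\label{eq:d}
\int_1^\infty\tau(x)^d\,\frac{dx}x<\infty .
\end{equation}

(ii) Condition \eqref{eq:d} holds if $E[L(\log^+L)^{1/d}]<\infty$. It fails if $E[L(\log^+L)^p]=\infty$ for some $0<p<1/d$.

(iii) Every stationary strategy of player 1 belongs to a mini-max selector. If $E[L\log^+L]=\infty$, each of them has a stationary reply under which $e^{-t}|Z_t|\to0$ a.s.
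\end{proposition}

\begin{proof}
With one type, $\rho_x=\val c_x$. For $x\ge2$ the entry $c_x(a,b)$ is $1-\tau(x)$ if $a=b$, is $2$ if $a=b+1$, and is $1$ otherwise. For $x=\infty$ all entries are at least $1$, and the last column consists of ones. So $\rho=1$, and every mixed action of player 1 is optimal.

(i) For $2\le x<\infty$ write $\tau=\tau(x)>0$, and put
\[
w:=\Big(\sum_{l=1}^d(d+1-l)\tau^{-l}\Big)^{-1},\qquad\mu_a:=w\sum_{l=1}^{d+1-a}\tau^{-l},\qquad\nu_b:=w\sum_{l=1}^b\tau^{-l}.
\]
Then $\mu$ and $\nu$ are probability vectors. With $\mu_{d+1}=\nu_0=0$, the payoff of $\mu$ against column $b$ is $1-\tau\mu_b+\mu_{b+1}=1-w$. The payoff of row $a$ against $\nu$ is $1-\tau\nu_a+\nu_{a-1}=1-w$. Hence $\rho-\rho_x=w\sim\tau(x)^d$, and Theorem \ref{thm:KS} applies.

(ii) By Minkowski's inequality, the $d$th root of the integral in \eqref{eq:d} is at most $E[L(\log^+L)^{1/d}]$. If \eqref{eq:d} holds, then $\tau(x)^d\log x$ is bounded, because $\tau$ is nonincreasing. For $0<p<1/d$ this gives
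\[
E[L(\log^+L)^p]=p\int_1^\infty(\log x)^{p-1}\tau(x)\,\frac{dx}x<\infty .
\]

(iii) Let $\mu$ be stationary, and let $b$ be the largest action in its support. The model in which the actions are fixed at $(\mu,b)$ has $\rho=1$ and $\rho_x=1-\mu_b\tau(x)$. Apply Theorem \ref{thm:KS}(ii) to it.
\end{proof}

For instance, let $\tau(x)\sim(\log x)^{-\alpha}$ with $\alpha>0$. If $1/d<\alpha\le1$, player 1 can guarantee growth of order $e^t$, but not with a stationary strategy. If $\alpha<1/d$, then $\log N(t)=t-(1+o(1))\,t^{1-\alpha d}/(1-\alpha d)$.

That optimal actions in a perturbed matrix game may have to vary with the perturbation is known; see \cite{COS}. In Example \ref{ex:d} the game itself is fixed, and the perturbation is set by the size of the population. The next result shows that the example displays every possible threshold in finite games whose large families all come from one law.

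\begin{proposition}
Suppose that $S$ and all action sets are finite, Assumptions \ref{as:1} and \ref{as:3} hold, and $\rho>0$. Suppose that, for all large $n$, a family of size $n$ consists of $n$ individuals of one type $j$ and occurs at rate $\lambda(j|i,a,b)P(L=n)$. Then either $\rho_x=\rho$ for all large $x$, or \eqref{eq:KS} is equivalent to \eqref{eq:d} for an integer $d\ge1$. If at each type at most one player has a choice, one can take $d=1$.
\end{proposition}

\begin{proof}
For large $x$ we have $\rho\psi(i)-H_x\psi(i)=g_i(\tau(x))$, where $g_i(\tau):=\val M_i-\val(M_i-\tau B_i)$ and
\[
M_i(a,b):=\sum_jm_\infty(j|i,a,b)\psi(j),\qquad B_i(a,b):=\sum_j\lambda(j|i,a,b)\psi(j).
\]
By the theorem of Shapley and Snow \cite{SS}, the value of a matrix game is the determinant of some square submatrix divided by the nonzero sum of its cofactors. So at each point the continuous function $g_i$ agrees with one of finitely many rational functions. Distinct rational functions meet only finitely often. Hence $g_i$ agrees with a single one on some interval $(0,\varepsilon)$.

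As $g_i(0)=0$, either $g_i$ vanishes on that interval, or it has a zero of integer order $d_i\ge1$ at $0$. If at most one player has a choice, $g_i$ is piecewise linear and this order is $1$. The proof of Theorem \ref{thm:finite}(i) shows that $\rho-\rho_x$ is comparable to $\max_ig_i(\tau(x))$. This gives the result, with $d$ the least of the orders.
\end{proof}

\begin{example}
A uniform $L\log L$ moment does not imply \eqref{eq:KS}. Take one type, one action for player 1, and the action set $\{0\}\cup\{1/n:n\ge3\}$ for player 2. Put $\varepsilon_n:=1/(n\log n)$. Under $b=0$ an individual splits in two at rate $1$. Under $b=1/n$ it splits in two at rate $1-\varepsilon_n$, and is replaced by $2^n+1$ individuals at rate $2^{-n}\varepsilon_n$.

The assumptions hold, and every action has net birth rate $1$, so $\rho=1$. The moment $\sum_kr(k|b)\,k\log k$ is bounded, and even continuous in $b$. However, $\rho-\rho_x\ge\varepsilon_n$ for $2^{n-1}\le x\le2^n$, so \eqref{eq:KS} fails. Player 2 can therefore force $e^{-t}|Z_t|\to0$ a.s.
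\end{example}

\begin{example}
Let $S=\{0,1,\dots\}$, and let types migrate according to the controlled birth--death rates of \cite[Section 4]{GGPP}. Thus $q(j|0,a,b)=\hat\alpha(j+3)^{-4}$ for $j\ge1$, and for $i\ge1$,
\[
q(i-1|i,a,b)=\hat\lambda(i+3)^2+h_2(i,b)>0,\qquad q(i+1|i,a,b)=\hat\mu i+h_1(i,a)>0 .
\]
Here $\hat\alpha,\hat\lambda,\hat\mu>0$, and $h_1,h_2$ are bounded and continuous in the actions. These rates are unbounded and irreducible.

Assumption \ref{as:2} holds with $\tilde V(i)=i+1$ and $V(i)=2-(i+1)^{-1/2}$, because $Q^{ab}V(i)\sim-\hat\lambda\sqrt i/2$ uniformly in $(a,b)$. So Theorems \ref{thm:value} and \ref{thm:KS} apply to any reproduction rates that satisfy Assumption \ref{as:1} and give $\rho>0$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AH} S. Asmussen and H. Hering, Strong limit theorems for general supercritical branching processes with applications to branching diffusions, Z. Wahrsch. Verw. Gebiete 36 (1976), 195--212.

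\bibitem{At} K. B. Athreya, Some results on multitype continuous time Markov branching processes, Ann. Math. Statist. 39 (1968), 347--357.

\bibitem{BG} A. Basu and M. K. Ghosh, Zero-sum risk-sensitive stochastic games on a countable state space, Stochastic Process. Appl. 124 (2014), 961--983.

\bibitem{BR} N. B\"auerle and U. Rieder, Zero-sum risk-sensitive stochastic games, Stochastic Process. Appl. 127 (2017), 622--642.

\bibitem{BB} A. Biswas and V. S. Borkar, Ergodic risk-sensitive control---a survey, arXiv:2301.00224.

\bibitem{BP} A. Biswas and S. Pradhan, Ergodic risk-sensitive control of Markov processes on countable state space revisited, ESAIM Control Optim. Calc. Var. 28 (2022), article 26.

\bibitem{COS} K. Chatterjee, M. Oliu-Barton and R. Saona, Value-positivity for matrix games, Math. Oper. Res., published online 2024.

\bibitem{Cl} J. Claisse, Optimal control of branching diffusion processes: a finite horizon problem, Ann. Appl. Probab. 28 (2018), 1--34.

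\bibitem{DB} J. C. D'Souza and J. D. Biggins, The supercritical Galton--Watson process in varying environments, Stochastic Process. Appl. 42 (1992), 39--47.

\bibitem{EY} K. Etessami and M. Yannakakis, Recursive concurrent stochastic games, Log. Methods Comput. Sci. 4 (2008), no. 4.

\bibitem{GGPP} M. K. Ghosh, S. Golui, C. Pal and S. Pradhan, Zero-sum games for continuous-time Markov decision processes with risk-sensitive average cost criterion, arXiv:2109.08837.

\bibitem{GKP} M. K. Ghosh, K. Suresh Kumar and C. Pal, Zero-sum risk-sensitive stochastic games for continuous time Markov chains, arXiv:1603.02400.

\bibitem{He} C. C. Heyde, Extension of a result of Seneta for the super-critical Galton--Watson process, Ann. Math. Statist. 41 (1970), 739--742.

\bibitem{Ho} F. M. Hoppe, Supercritical multitype branching processes, Ann. Probab. 4 (1976), 393--401.

\bibitem{Ja} J. Jacod, Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales, Z. Wahrsch. Verw. Gebiete 31 (1975), 235--253.

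\bibitem{KS} H. Kesten and B. P. Stigum, A limit theorem for multidimensional Galton--Watson processes, Ann. Math. Statist. 37 (1966), 1211--1223.

\bibitem{Kl} F. C. Klebaner, Geometric rate of growth in population-size-dependent branching processes, J. Appl. Probab. 21 (1984), 40--49.

\bibitem{Ku} P. K\"uster, Asymptotic growth of controlled Galton--Watson processes, Ann. Probab. 13 (1985), 1157--1178.

\bibitem{Ni} M. Nisio, Stochastic control related to branching diffusion processes, J. Math. Kyoto Univ. 25 (1985), 549--575.

\bibitem{Pl} S. R. Pliska, Optimization of multitype branching processes, Management Sci. 23 (1976), 117--124.

\bibitem{RW} U. G. Rothblum and P. Whittle, Growth optimality for branching Markov decision chains, Math. Oper. Res. 7 (1982), 582--601.

\bibitem{Se} E. Seneta, On recent theorems concerning the supercritical Galton--Watson process, Ann. Math. Statist. 39 (1968), 2098--2102.

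\bibitem{SS} L. S. Shapley and R. N. Snow, Basic solutions of discrete games, in: Contributions to the Theory of Games I, Princeton University Press, 1950, 27--35.

\end{thebibliography}

\end{document}
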